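# Essential Dependence between Conditionals: One Constraint Reduction Reveals Every c-Solution Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a conditional belief base splits along the constraints of its c-representations depends on how these constraints have been simplified, and the known simplification rules miss splittings that are present in the solutions. In this article, we define a dependence relation between conditionals that refers to no simplification. For every strongly consistent belief base, we prove that the constraints can be reduced until they mention only what this relation transitively requires. The resulting reduction reveals every c-solution splitting, and every safe conditional c-solution splitting once its shared part is closed under dependence. It yields all unconditional splittings of all solution-preserving reductions, and all safe conditional splittings of all *tight* ones. Tightness holds for the rules R1–R6, is automatic for minimal core sets, and cannot be dropped in general. Finally, we show that recognizing c-solution splittings is $\Pi_2^p$-complete, and coNP-complete when the constraints are given explicitly. Unless P = NP, no polynomial-time reduction reveals all of them.

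## 1. Introduction

A conditional belief base is a finite set of defeasible rules. Its c-representations [7] are the ranking models [17] obtained by giving each rule a numerical impact and charging each world for the rules that it falsifies. The admissible impacts are the solutions of a constraint system that can be exponentially large. Much work has therefore gone into splitting a belief base into parts that can be handled separately.

Syntax splitting [14, 8] and its conditional version [6] find such parts from the atoms in the rules. Constraint splittings [2, 20], safe covers [18], and the conditional constraint splittings of Spiegel, Beierle, Kern-Isberner and Hahn [16] find them from the variables in the constraints. For this, spurious occurrences of variables must first be removed by a *solution-preserving constraint reduction* (spcr). The standard spcr consists of six rewriting rules R1–R6, accumulated over several papers (see [3, 2, 16]).

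All of these constraint-based notions are relative to the chosen spcr. The results connecting them to splittings of the solution set run in one direction, from constraints to solutions. This leaves three questions. Does a belief base have a dependency structure of its own? Can one reduction expose all splittings of the solutions? Can the list of rules be completed? We answer them for strongly consistent belief bases, allowing reductions to delete terms from a constraint as R6 does. Our contributions are:

- We prove that any two solutions are linked by a sequence of solutions in which one impact changes by one at each step (Theorem 2).
- We introduce *essential dependence* and construct an spcr $\psi^*$ that retains no dependence outside its transitive closure (Theorem 8).
- We show that $\psi^*$ has every safe cover and every safe conditional constraint splitting of every *tight* spcr, that is, one that introduces no slack into a binding constraint (Theorem 10). For monotone belief bases, which include the minimal core sets, every spcr is tight. Without such a restriction, no best spcr exists.
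- We prove completeness: every c-solution splitting is a constraint splitting with respect to $\psi^*$. The same holds conditionally once the shared subbase is closed under essential dependence. Moreover, $\psi^*$ has every unconditional constraint splitting of every spcr (Theorem 13 and Corollary 14).
- We determine the complexity of recognizing c-solution splittings (Theorem 17). Unless P = NP, every polynomial-time spcr finds no splitting at all for some belief bases whose solutions split into subbases of at most three conditionals (Corollary 18).

Sections 2 and 3 fix the background. Section 4 proves connectivity, and Section 5 uses it to construct $\psi^*$. Completeness is the subject of Section 6 and complexity that of Section 7. Section 8 discusses related work, and Section 9 concludes.

## 2. Formal Basics

Let $\Omega$ be the set of worlds over a finite propositional signature. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$. A world *verifies* the conditional $(B|A)$ if it satisfies $AB$ and *falsifies* it if it satisfies $A\overline B$. A ranking function is a map $\kappa:\Omega\to\mathbb N=\{0,1,\dots\}$ that attains $0$. It extends to formulas by $\kappa(A)=\min\{\kappa(\omega)\mid\omega\models A\}$, with $\min\emptyset=\infty$, and it *accepts* $(B|A)$ if $\kappa(AB)<\kappa(A\overline B)$.

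A belief base $\Delta=\{\delta_1,\dots,\delta_n\}$ with $\delta_i=(B_i|A_i)$ is *(strongly) consistent* if some ranking function accepts all its members. **All belief bases in this article are consistent.** Conditionals that no world falsifies impose no condition and affect no rank, so we assume that they have been removed. We identify $\delta_i$ with $i$ and write $\Phi(\omega)\subseteq\Delta$ for the set of conditionals falsified by $\omega$.

We number the conditionals in a tolerance order (cf. [15]), which means that

$$\text{each }\delta_i\text{ is verified by a world }\omega_i^\circ\text{ with }\Phi(\omega_i^\circ)\subseteq\{1,\dots,i-1\}.\tag{1}$$

Such an order exists. Take a model $\kappa$ of $\Delta$, sort by $\kappa(A_iB_i)$, and let $\omega_i^\circ$ be a $\kappa$-minimal verifying world. If $j\in\Phi(\omega_i^\circ)$, then $\kappa(A_jB_j)<\kappa(A_j\overline{B_j})\le\kappa(A_iB_i)$.

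For $\eta\in\mathbb N^n$ and $X\subseteq\Delta$, let $\eta(X)=\sum_{i\in X}\eta_i$, and let $\eta|_X$ be the projection of $\eta$ to $X$. The $i$-th unit vector is $e_i$. Two vectors in $\mathbb N^n$ are *neighbours* if they differ by a unit vector. A *path* is a finite sequence of vectors in which consecutive members are neighbours.

## 3. c-Representations and Constraint Splitting

An impact vector $\eta\in\mathbb N^n$ induces the ranking function $\kappa_\eta(\omega)=\eta(\Phi(\omega))$. This is a *c-representation* of $\Delta$ if it accepts all of $\Delta$ [7]. With the constraint-inducing sets

$$\mathcal V_i=\{\Phi(\omega)\mid\omega\models A_iB_i\},\qquad \mathcal F_i=\{\Phi(\omega)\setminus\{i\}\mid\omega\models A_i\overline{B_i}\},$$

acceptance of $\delta_i$ is expressed by the constraint [1, 3]

$$C_i:\quad \eta_i>f_i(\eta):=\min_{S\in\mathcal V_i}\eta(S)-\min_{S\in\mathcal F_i}\eta(S).$$

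These constraints form $\mathit{CSP}(\Delta)$. Its solution set is $\mathit{Sol}(\Delta)$, or simply $\mathit{Sol}$. For $D\subseteq\Delta$, we say that $\eta$ *satisfies $D$* if it satisfies $C_i$ for all $i\in D$. We also use

$$v_i(\eta)=\kappa_\eta(A_iB_i),\qquad \ell_i(\eta)=\kappa_\eta(A_i\overline{B_i}),\qquad g_i(\eta)=\ell_i(\eta)-v_i(\eta)=\eta_i-f_i(\eta).$$

We call $\ell_i(\eta)$ the *level* of $\delta_i$ under $\eta$. The constraint $C_i$ says $g_i(\eta)>0$. The functions $v_i$ and $\ell_i$ are non-decreasing, $v_i$ does not depend on $\eta_i$, and $\ell_i(\eta)\ge\eta_i$. Directly from the definitions, for $c\in\mathbb N$,

$$g_i(c\eta)=c\,g_i(\eta),\qquad g_i(\eta+e_i)=g_i(\eta)+1,\qquad |g_i(\eta+e_j)-g_i(\eta)|\le1,\tag{2}$$

$$j\in\Phi(\omega)\quad\text{implies}\quad\ell_j(\eta)\le\kappa_\eta(\omega).\tag{3}$$

For a subbase $U$, the system $\mathit{CSP}(U)$ arises from the constraints $C_i$, $i\in U$, by setting all impacts outside $U$ to $0$. Its solution set $\mathit{Sol}(U)$ must be distinguished from the projection $\mathit{Sol}|_U$.

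**Definition 1 (spcr, cf. [20, 16]).** A *constraint reduction* $\psi$ replaces, for every $\Delta$ and $i$, the families $\mathcal V_i,\mathcal F_i$ by families $\mathcal V_i^\psi\ne\emptyset$ and $\mathcal F_i^\psi$ whose members are subsets of members of $\mathcal V_i$ and $\mathcal F_i$, respectively. This gives $f_i^\psi$, $g_i^\psi$ and $C_i^\psi$. The reduction is an *spcr* if the constraints $C_i^\psi$ always have the solution set $\mathit{Sol}(\Delta)$.

If $\mathcal F_i^\psi=\emptyset$, then $C_i^\psi$ is vacuous. Otherwise, $g_i^\psi$ also obeys (2). The wording in [16] additionally asks that every original set include a reduced one. We omit this clause because R6 itself does not meet it.

Let $\Theta$ be the spcr given by R1–R6 [16, Section 4]. The rules R1–R5 leave each function $f_i$ unchanged. The rule R6 replaces a pair $\eta_i>\min\{E,\eta_j\}$, $\eta_j>\min\{E,\eta_i\}$ by $\eta_i>E$, $\eta_j>E$, so it can only increase the right-hand sides.

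We say that $i$ depends directly on $j$ with respect to $\psi$ if $j$ occurs in a member of $\mathcal V_i^\psi\cup\mathcal F_i^\psi$. The reflexive and transitive closure of this relation is $\leadsto_\psi$. We use the characterization of safe splittings by this relation [16, Section 5.2] as their definition.

**Definition 2 (constraint splittings [2, 16, 18]).** Let $\Delta=\Delta_1\cup\dots\cup\Delta_m$ and $\Delta_0\subseteq\Delta$. With respect to $\psi$, the family $\{\Delta_1,\dots,\Delta_m\}$ is

- a *safe cover* if each member is closed under $\leadsto_\psi$;
- a *constraint splitting* if it is a safe cover and a partition;
- a *safe conditional constraint splitting* with *pivot* $\Delta_0$ if, for distinct $k,l\in\{0,\dots,m\}$, there are no $i\in\Delta_k$ and $j\in\Delta_l\setminus\Delta_0$ with $i\leadsto_\psi j$.

A splitting of the last kind is *fully localized* if $\Delta_0,\dots,\Delta_m$ are all closed under $\leadsto_\psi$.

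**Definition 3 (solution splittings [2, 16]).** A cover $\{\Delta_1,\dots,\Delta_m\}$ of $\Delta$ is a *safe conditional c-solution splitting* if

$$\mathit{Sol}(\Delta)=\{\eta\mid\eta|_{\Delta_k}\in\mathit{Sol}(\Delta_k)\text{ for all }k\}.$$

If it is also a partition, it is a *c-solution splitting*.

The known rules miss solution splittings already in small belief bases.

**Example 1.** Let $\Delta^e=\{\delta_1:(\overline a|\top),\ \delta_2:(\overline b|a\vee b),\ \delta_3:(\overline c|\top),\ \delta_4:(\overline d|a\vee bc\vee d)\}$. Applying $\Theta$ gives

$$\eta_1>0,\qquad\eta_2>\eta_1,\qquad\eta_3>0,\qquad\eta_4>\min\{\eta_1,\eta_2+\eta_3\}.$$

The last constraint mentions every variable, so every safe cover contains $\Delta^e$ itself. In view of the second constraint, however, the last one amounts to $\eta_4>\eta_1$. Thus $\{\{\delta_1,\delta_2,\delta_4\},\{\delta_3\}\}$ is a c-solution splitting.

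## 4. Connectivity of the Solutions

The constraints can be cyclic, and raising one impact can violate another constraint. Nevertheless, each individual solution orders the conditionals by their levels. The next lemma shows that impacts can be raised safely along this order.

**Lemma 1 (lifting).** Let $\eta$ satisfy $D\subseteq\Delta$, let $\tau,c\in\mathbb N$, and let $H=\{k\in D\mid\ell_k(\eta)>\tau\}$. There is $u\in\mathbb N^n$, vanishing outside $H$, such that

$$\eta_k+u_k>v_k(\eta+u)+c\quad\text{for all }k\in H.$$

Moreover, $\eta$ is joined to $\eta+u$ by a path that changes only coordinates in $H$ and whose members all satisfy $D$.

*Proof.* Levels refer to $\eta$. For $k\in D$, choose a world $\omega_k$ verifying $\delta_k$ with $\kappa_\eta(\omega_k)=v_k(\eta)<\ell_k(\eta)$. By (3), all members of $\Phi(\omega_k)$ have lower level than $k$. Hence we can define $u$ on $H$, in order of increasing level, by

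$$u_k=\kappa_\eta(\omega_k)+u(\Phi(\omega_k))+c+1.$$

Then $u_k>\kappa_{\eta+u}(\omega_k)+c$, which gives the inequality.

Now raise the coordinates in $H$ to their final values by unit steps, one coordinate after another, in order of decreasing level. Let $\xi$ be a vector on this path and let $k\in D$. If $\xi$ agrees with $\eta$ on $\Phi(\omega_k)$, then

$$v_k(\xi)\le v_k(\eta)<\ell_k(\eta)\le\ell_k(\xi).$$

Otherwise, a member of $H$ of lower level than $k$ has been changed. Then $k\in H$, and $k$ already has its final value. Therefore $\ell_k(\xi)\ge u_k>\kappa_{\eta+u}(\omega_k)\ge v_k(\xi)$. ∎

**Theorem 2 (connectivity).** Let $D\subseteq\Delta$, and fix arbitrary impacts outside $D$. The set of vectors that have these impacts and satisfy $D$ is nonempty, and any two of its members are joined by a path within it. In particular, $\mathit{Sol}$ is connected.

*Proof.* All vectors in this proof have the fixed impacts outside $D$. Call $\eta$ *strong* if $\eta_k>v_k(\eta)$ for all $k\in D$. A strong vector satisfies $D$ because $\ell_k(\eta)\ge\eta_k$. By (1), we obtain a strong vector by choosing $\eta_k>\eta(\Phi(\omega_k^\circ))$ for $k\in D$ in increasing order.

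Lemma 1 with $\tau=c=0$ has $H=D$. So every vector satisfying $D$ is joined, within the set, to a strong one. If $\eta$ is strong and $\eta_k>v_k(\eta)+1$ for some $k\in D$, then $\eta-e_k$ is strong as well. Repeating this step, we reach a vector with

$$\eta_k=v_k(\eta)+1\quad\text{for all }k\in D.\tag{4}$$

It remains to show that (4) has only one solution. Suppose that $\eta\neq\eta'$ both solve it. Among the indices where they differ, choose $k$ with $\min\{\eta_k,\eta_k'\}$ least, say with $\eta_k<\eta_k'$. Some world $\omega$ verifying $\delta_k$ has $\kappa_\eta(\omega)=\eta_k-1$. Each $j\in\Phi(\omega)$ then has $\eta_j<\eta_k$, so $\eta_j=\eta_j'$ by the choice of $k$. Hence $\eta_k'\le\kappa_{\eta'}(\omega)+1=\eta_k$, a contradiction. ∎

A single step may violate several constraints at once. The following lemma turns such a step into one whose damage is undone by raising the impact of a single violated conditional.

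**Lemma 3 (repair).** Let $\eta$ satisfy $D$, and let $\zeta$ be a neighbour of $\eta$ that does not. Then there are an $i\in D$ such that $\zeta$ violates $C_i$, and a vector $u\in\mathbb N^n$ vanishing outside $D$, with the following properties:

$$\eta+u\text{ satisfies }D,\qquad\zeta+u\text{ violates }C_i,\qquad\zeta+u+e_i\text{ satisfies }D.$$

*Proof.* We first note that every nonempty set of worlds contains a world that is minimal for both $\kappa_\eta$ and $\kappa_\zeta$. Write $\{\eta,\zeta\}=\{\xi,\xi+e_j\}$, and choose a $\kappa_\xi$-minimal world, if possible one not falsifying $\delta_j$. Since ranks are integers, it is also minimal for $\kappa_{\xi+e_j}$.

Levels again refer to $\eta$. Let $T=\{k\in D\mid g_k(\zeta)\le0\}$. By (2), $g_k(\zeta)=0$ for $k\in T$. Let $\tau$ be the least level in $T$, and let $T_0$ consist of the members of $T$ of level $\tau$. Apply Lemma 1 with this $\tau$ and $c=n+1$, obtaining $H$ and a vector $u^\emptyset$. For $Y\subseteq T_0$, put

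$$u^Y=u^\emptyset+\sum_{k\in Y}e_k.$$

For $k\in H$ we have $g_k(\eta+u^\emptyset)>n+1$. By (2), both $\eta+u^Y$ and $\zeta+u^Y$ satisfy $C_k$.

For $k\in D\setminus H$, choose a verifying world $\omega_k$ and a falsifying world $\omega_k'$, each minimal of its kind for both $\kappa_\eta$ and $\kappa_\zeta$. By (3), the members of $\Phi(\omega_k)$ have level below $\tau$, so $u^Y$ vanishes on them. Thus adding $u^Y$ changes neither $v_k(\eta)$ nor $v_k(\zeta)$. It follows that

$$g_k(\eta+u^Y)\ge g_k(\eta)>0\qquad\text{and}\qquad g_k(\zeta+u^Y)\ge g_k(\zeta),$$

where the last inequality is strict if $k\in Y$. Likewise, the members of $\Phi(\omega_k')$ have level at most $\tau$, so $u^\emptyset$ vanishes on them. Hence $g_k(\zeta+u^\emptyset)=g_k(\zeta)$.

Consequently, $\eta+u^Y$ always satisfies $D$. Within $D$, the vector $\zeta+u^Y$ can violate only constraints from $T_0\setminus Y$, and for $Y=\emptyset$ it violates all of them.

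Starting from $Y=\emptyset$, repeatedly add to $Y$ an index in $D$ whose constraint is violated by $\zeta+u^Y$. After at least one and at most $|T_0|$ steps, $\zeta+u^Y$ satisfies $D$. Let $i$ be the last index added, and let $u$ be the value of $u^Y$ just before that step. ∎

## 5. Essential Dependence

We now define dependence without reference to a reduction. The idea is that $\delta_i$ depends on $\delta_j$ if changing $\eta_j$ can stand in for a missing unit of $\eta_i$.

**Definition 4 (essential dependence).** For $i\ne j$, the conditional $\delta_i$ *depends essentially* on $\delta_j$, written $i\to j$, if there is a *witness* $\zeta\in\mathbb N^n$ such that

1. $\zeta$ violates $C_i$,
2. $\zeta+e_i\in\mathit{Sol}$, and
3. $\zeta+e_j\in\mathit{Sol}$ or $\zeta-e_j\in\mathit{Sol}$.

A subbase $U$ is *closed* if $i\in U$ and $i\to j$ imply $j\in U$. The least closed superset of $X$ is $\mathrm{cl}(X)$, and we write $\mathrm{cl}(i)$ for $\mathrm{cl}(\{i\})$.

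Unions and intersections of closed subbases are closed.

**Example 2.** In $\Delta^e$, the vector $(2,2,1,3)$ witnesses $2\to1$, and $(2,3,1,2)$ witnesses $4\to1$. The solutions are given by $\eta_1>0$, $\eta_2>\eta_1$, $\eta_3>0$ and $\eta_4>\eta_1$, and there are no other essential dependences.

### 5.1. Closed Subbases

Definition 4 looks only at single steps. Connectivity turns it into a global statement: once the impacts of a closed subbase are admissible, its constraints need not be checked again.

**Proposition 4 (extension).** Let $U$ be closed. If $\eta|_U\in\mathit{Sol}|_U$ and $\eta$ satisfies $\Delta\setminus U$, then $\eta\in\mathit{Sol}$.

*Proof.* Take a solution that agrees with $\eta$ on $U$. By Theorem 2, it is joined to $\eta$ by a path that is constant on $U$ and satisfies $\Delta\setminus U$ throughout. If $\eta\notin\mathit{Sol}$, this path has a step from a solution $\xi$ to a non-solution $\zeta=\xi\pm e_j$, where $j\notin U$.

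Apply Lemma 3 to $\xi$ and $\zeta$ with $D=\Delta$, obtaining $i$ and $u$. Since $\zeta$ violates $C_i$, we have $i\in U$. The vector $\zeta+u$ violates $C_i$, whereas $\zeta+u+e_i$ and $\xi+u=\zeta+u\mp e_j$ are solutions. Thus $i\to j$, although $U$ is closed. ∎

For $U\subseteq\Delta$ and $x\in\mathbb N^U$, let $M=x(U)+1$. We extend $x$ to $x^\uparrow\in\mathbb N^n$ by setting $x^\uparrow_k=M2^k$ for $k\notin U$. By (1), every $k\notin U$ has

$$g_k(x^\uparrow)\ \ge\ M2^k-\bigl(x(U)+M(2^k-2)\bigr)\ \ge\ 2.\tag{5}$$

**Corollary 5.** Let $U$ be closed.

1. $x\in\mathit{Sol}|_U$ iff $x^\uparrow\in\mathit{Sol}$.
2. Two solutions that agree on $U$ are joined by a path of solutions that is constant on $U$.

*Proof.* Combine Proposition 4 with (5) for the first claim, and with Theorem 2 for the second. ∎

Admissible impacts for different closed subbases can also be combined.

**Proposition 6 (gluing).** Let $U,U'$ be closed and $x\in\mathbb N^{U\cup U'}$. If $x|_U\in\mathit{Sol}|_U$ and $x|_{U'}\in\mathit{Sol}|_{U'}$, then $x\in\mathit{Sol}|_{U\cup U'}$.

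*Proof.* Choose a solution extending $x|_U$ and one extending $x|_{U'}$. They agree on the closed set $U\cap U'$. By Corollary 5, a path of solutions $\gamma^0,\dots,\gamma^s$ that is constant on $U\cap U'$ leads from the first to the second.

Let $y^r\in\mathbb N^{U\cup U'}$ agree with $x$ on $U$ and with $\gamma^r$ on $U'$. Then $y^0\in\mathit{Sol}|_{U\cup U'}$ and $y^s=x$. Consecutive vectors $y^r$ are equal or differ by a unit in a coordinate of $U'\setminus U$. By induction on $r$, it suffices to prove the following claim:

> If $y\in\mathit{Sol}|_{U\cup U'}$, if $y'=y\pm e_j$ with $j\in U'\setminus U$, and if $y'|_{U'}\in\mathit{Sol}|_{U'}$, then $y'\in\mathit{Sol}|_{U\cup U'}$.

By Corollary 5, $\eta=y^\uparrow$ is a solution. Let $\zeta=\eta\pm e_j$ be its neighbour extending $y'$. By (5) and (2), $\zeta$ satisfies $\Delta\setminus(U\cup U')$. If $\zeta$ satisfies all of $D=\Delta\setminus U'$, then $\zeta\in\mathit{Sol}$ by Proposition 4 applied to $U'$, and we are done.

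Otherwise, apply Lemma 3 with this $D$, obtaining $i$ and $u$. Since $\zeta$ violates $C_i$, we have $i\in U\setminus U'$. The vectors $\eta+u$ and $\zeta+u+e_i$ satisfy $D$, and their projections to $U'$ are $y|_{U'}$ and $y'|_{U'}$. By Proposition 4, both are solutions. Hence $\zeta+u$ witnesses $i\to j$ with $i\in U$ and $j\notin U$, a contradiction. ∎

### 5.2. The Reduction $\psi^*$

Corollary 5 suggests how to eliminate the variables outside a closed subbase: give them very large values and see which terms of the minima survive. For $X\subseteq\Delta$, let $w(X)=\sum_{k\in X}2^k$, using a fixed tolerance order.

**Definition 5 (the reduction $\psi^*$).** For $i\in\Delta$, let $U=\mathrm{cl}(i)$. Let $Z_i$ be the set of least $w$-value among the sets $S\setminus U$ with $S\in\mathcal V_i$. Then $\psi^*$ replaces $\mathcal V_i$ and $\mathcal F_i$ by

$$\mathcal V_i^*=\{S\cap U\mid S\in\mathcal V_i,\ S\setminus U=Z_i\},\qquad\mathcal F_i^*=\{S\cap U\mid S\in\mathcal F_i,\ S\setminus U=Z_i\}.$$

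The resulting constraint $C_i^*$ mentions only variables from $\mathrm{cl}(i)$. Therefore every closed subbase is closed under $\leadsto_{\psi^*}$.

**Example 3.** In $\Delta^e$ we have $\mathrm{cl}(4)=\{1,4\}$ and $Z_4=\emptyset$. Thus $C_4^*$ is $\eta_4>\eta_1-\min\{0,\eta_1\}$, and $\psi^*$ yields the safe cover $\{\{\delta_1,\delta_2\},\{\delta_1,\delta_4\},\{\delta_3\}\}$.

**Lemma 7.** Let $U=\mathrm{cl}(i)$ and $x\in\mathbb N^U$. Then $x$ satisfies $C_i^*$ iff $x^\uparrow$ satisfies $C_i$.

*Proof.* Every $S\subseteq\Delta$ has

$$x^\uparrow(S)=M\,w(S\setminus U)+x(S\cap U),\qquad 0\le x(S\cap U)<M.$$

So sets are compared first by the $w$-value of their part outside $U$. Let $\alpha=w(Z_i)$ and $\alpha'=\min_{S\in\mathcal F_i}w(S\setminus U)$. These numbers do not depend on $x$, and

$$M\alpha\le v_i(x^\uparrow)<M(\alpha+1),\qquad M\alpha'\le\ell_i(x^\uparrow)<M(\alpha'+1).$$

If $\alpha'<\alpha$, then $x^\uparrow$ violates $C_i$ for every $x$. This is impossible by Corollary 5, because $\mathit{Sol}\neq\emptyset$. If $\alpha'>\alpha$, then $x^\uparrow$ always satisfies $C_i$, and $C_i^*$ is vacuous since $\mathcal F_i^*=\emptyset$. If $\alpha'=\alpha$, then both minima in $C_i$ are attained at sets with $S\setminus U=Z_i$, since $w$ is injective. The summand $M\alpha$ cancels, and $C_i^*$ remains. ∎

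**Theorem 8.** For every closed subbase $W$, the solutions of $\{C_i^*\mid i\in W\}$ in $\mathbb N^W$ are exactly the members of $\mathit{Sol}|_W$. In particular, $\psi^*$ is an spcr.

*Proof.* Let $\eta\in\mathit{Sol}$ and $i\in W$. By Corollary 5, $(\eta|_{\mathrm{cl}(i)})^\uparrow$ is a solution. Hence $\eta$ satisfies $C_i^*$ by Lemma 7.

Conversely, let $x\in\mathbb N^W$ satisfy $C_i^*$ for all $i\in W$. We show $x\in\mathit{Sol}|_W$ by induction on $|W|$. The case $W=\emptyset$ holds because $\mathit{Sol}\neq\emptyset$. For $W\ne\emptyset$, let $K=\{i\in W\mid\mathrm{cl}(i)=W\}$.

If $K=\emptyset$, then $W$ is the union of the smaller closed sets $\mathrm{cl}(i)$, $i\in W$. The claim follows from the induction hypothesis and repeated use of Proposition 6.

If $K\ne\emptyset$, consider $W'=W\setminus K$. This set is closed, since a member of $W$ that depends essentially on a member of $K$ belongs to $K$ itself. By induction, $x|_{W'}\in\mathit{Sol}|_{W'}$. The vector $x^\uparrow$ satisfies $K$ by Lemma 7 and $\Delta\setminus W$ by (5). Proposition 4, applied to $W'$, gives $x^\uparrow\in\mathit{Sol}$. ∎

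Theorem 8 explains a phenomenon observed in [16, Section 6]: a fully localized splitting need not be a solution splitting. Building $\mathit{CSP}(U)$ sets the outside impacts to zero, whereas $\mathit{Sol}|_U$ is obtained by making them large.

The theorem also localizes queries. Recall that $B$ is a *skeptical c-inference* from $A$ if every c-representation accepts $(B|A)$ [1].

**Corollary 9.** Let $AB$ and $A\overline B$ be satisfiable, and let $d(\eta)=\kappa_\eta(A\overline B)-\kappa_\eta(AB)$. There is a least closed subbase $U$ such that, on $\mathit{Sol}$, the value $d(\eta)$ is determined by $\eta|_U$. Moreover, $B$ is a skeptical c-inference from $A$ iff $d(x^\uparrow)>0$ for all solutions $x$ of $\{C_i^*\mid i\in U\}$.

*Proof.* Let $J$ be the set of all $j$ for which there are solutions $\eta$ and $\eta+e_j$ with different values of $d$. Any subbase whose impacts determine $d$ contains $J$. By Corollary 5(2), the impacts of $U=\mathrm{cl}(J)$ do determine $d$. The last claim follows from Theorem 8 and Corollary 5(1). ∎

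### 5.3. Optimality

An arbitrary spcr may move a requirement from one constraint to another. The next condition excludes this.

**Definition 6 (tight spcr).** An spcr $\psi$ is *tight on $\Delta$* if, for all $i$ and all $\zeta\in\mathbb N^n$ that violate $C_i$ and have $\zeta+e_i\in\mathit{Sol}$, the vector $\zeta$ also violates $C_i^\psi$.

An spcr is tight if each $C_i^\psi$ implies $C_i$. This covers every combination of R1–R6. It is also tight if $f_i^\psi$ and $f_i$ agree on $\mathit{Sol}$ for all $i$, because neither function depends on $\eta_i$.

**Theorem 10 (optimality).** If $\psi$ is tight on $\Delta$, then

$$i\leadsto_{\psi^*}j\quad\Longrightarrow\quad j\in\mathrm{cl}(i)\quad\Longrightarrow\quad i\leadsto_\psi j.$$

Hence every safe cover, and every safe or fully localized conditional constraint splitting, with respect to $\psi$ is one with respect to $\psi^*$.

*Proof.* The first implication holds by construction. For the second, let $\zeta$ witness $i\to j$. By tightness, $\zeta$ violates $C_i^\psi$. One of $\zeta\pm e_j$ is a solution and so satisfies $C_i^\psi$. Therefore $\eta_j$ occurs in $C_i^\psi$, and the implication follows by transitivity. Finally, all conditions in Definition 2 are preserved when the dependence relation shrinks. ∎

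Call $\Delta$ *monotone* if every $f_i$ is non-decreasing in every variable. This includes the *minimal core sets* [4], in which each conditional is falsified by a world that falsifies no other, because then $\emptyset\in\mathcal F_i$. Examples are $\Delta^e$ and the penguin belief base of [16].

**Proposition 11.** On a monotone belief base, every spcr is tight. There, $i\leadsto_{\psi^*}j$ iff $j\in\mathrm{cl}(i)$, and this is the least dependence relation of any spcr.

*Proof.* Let $\zeta$ violate $C_i$, with $\zeta+e_i\in\mathit{Sol}$. Then $g_i(\zeta)=0$. For $k\ne i$, monotonicity gives $g_k(\zeta)\ge g_k(\zeta+e_i)\ge1$. Also $\zeta_k\ge1$, since $f_k(\zeta)\ge f_k(0)=0$.

As $\zeta\notin\mathit{Sol}$, it violates some $C_k^\psi$. Suppose that $k\ne i$, and put $\xi=3\zeta+e_i-e_k$. By monotonicity, $g_i(\xi)\ge g_i(3\zeta+e_i)=1$. By (2), $g_l(\xi)\ge3-2$ for all $l\neq i$. So $\xi\in\mathit{Sol}$. But (2) also gives

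$$g_k^\psi(\xi)=g_k^\psi(3\zeta+e_i)-1\le3g_k^\psi(\zeta)\le0,$$

a contradiction. Thus $k=i$, and $\psi$ is tight. The remaining claims follow from Theorem 10, which now applies to every spcr, including $\psi^*$. ∎

For general belief bases, some restriction such as tightness is necessary.

**Example 4.** In $\{\delta_1:(b|a),\ \delta_2:(\overline a|\overline b)\}$, both constraints say $\eta_1+\eta_2>0$. Either one may be made vacuous. So one spcr admits the safe cover $\{\{\delta_1\},\Delta\}$, and another admits $\{\{\delta_2\},\Delta\}$. No spcr admits both, since $\mathit{Sol}$ is not a Cartesian product.

## 6. Completeness for c-Solution Splitting

We now pass from solutions to constraints. No tightness assumption is needed in this section.

**Lemma 12.** Suppose that $\mathit{Sol}=\{\eta\mid\eta|_{\Delta_k}\in Q_k\text{ for all }k\}$ for some subbases $\Delta_k$ and sets $Q_k$. If $i\to j$, then some $\Delta_k$ contains both $i$ and $j$.

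*Proof.* A witness $\zeta$ is not a solution, so $\zeta|_{\Delta_k}\notin Q_k$ for some $k$. A change of coordinate $i$ alone produces a solution, and so does a change of coordinate $j$ alone. Hence $i,j\in\Delta_k$. ∎

**Theorem 13 (completeness).** Let $\Delta_0$ be closed, for instance $\Delta_0=\emptyset$. Let $\Delta=\Delta_1\cup\dots\cup\Delta_m$ with $\Delta_k\cap\Delta_l=\Delta_0$ for $1\le k<l\le m$. The following are equivalent:

1. $\mathit{Sol}=\{\eta\mid\eta|_{\Delta_k}\in\mathit{Sol}|_{\Delta_k}\text{ for all }k\}$.
2. There is no essential dependence between two different sets $\Delta_k\setminus\Delta_0$.
3. $\{\Delta_1,\dots,\Delta_m\}$ is a fully localized conditional constraint splitting with pivot $\Delta_0$ with respect to $\psi^*$.
4. It is such a splitting with respect to some spcr.

In particular, each closed pivot has a unique finest such splitting. It is given by the weakly connected components of $\to$ on $\Delta\setminus\Delta_0$.

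*Proof.* (1)⇒(2) follows from Lemma 12. If (2) holds, then every $\Delta_k$ is closed because $\Delta_0$ is. So every $\Delta_k$ is closed under $\leadsto_{\psi^*}$, which gives (3). (3)⇒(4) holds by Theorem 8.

Assume (4) for $\psi$, and let $\eta|_{\Delta_k}\in\mathit{Sol}|_{\Delta_k}$ for all $k$. For $i\in\Delta_k$, the constraint $C_i^\psi$ mentions only variables of $\Delta_k$, on which $\eta$ agrees with a solution. So $\eta$ satisfies every $C_i^\psi$ and is a solution. The other inclusion in (1) is trivial. ∎

**Corollary 14.**

1. Every c-solution splitting, and every constraint splitting with respect to any spcr, is a constraint splitting with respect to $\psi^*$.
2. Let $\{\Delta_1,\Delta_2\}$ be a safe conditional c-solution splitting and $\Delta_0=\mathrm{cl}(\Delta_1\cap\Delta_2)$. Then $\{\Delta_1\cup\Delta_0,\Delta_2\cup\Delta_0\}$ is a fully localized conditional constraint splitting with pivot $\Delta_0$ with respect to $\psi^*$.

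*Proof.* For both kinds of solution splitting, Lemma 12 gives condition (2) of Theorem 13. A constraint splitting meets condition (4) with $\Delta_0=\emptyset$. ∎

Closing the pivot cannot be avoided.

**Example 5.** The minimal core set $\{\delta_1:(\overline a|\top),\ \delta_2:(\overline b|a\vee b),\ \delta_3:(\overline c|b\vee c)\}$ has the solutions $\eta_3>\eta_2>\eta_1>0$. The cover $\{\{\delta_1,\delta_2\},\{\delta_2,\delta_3\}\}$ is a safe conditional c-solution splitting. However, $(2,2,4)$ witnesses $2\to1$. By Proposition 11, $\{\delta_2,\delta_3\}$ is not closed under $\leadsto_\psi$ for any spcr $\psi$.

For partitions, the converse of Corollary 14 holds up to impacts equal to zero.

**Proposition 15.** Let $U$ be a block of a constraint splitting with respect to $\psi^*$. Then $\mathit{Sol}(U)\subseteq\mathit{Sol}|_U$, and the two sets contain the same strictly positive vectors.

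Hence, if all solutions of $\Delta$ are strictly positive, as they are for monotone $\Delta$, the c-solution splittings are exactly the constraint splittings with respect to $\psi^*$, and there is a unique finest one.

*Proof.* Let $U'=\Delta\setminus U$. By Theorem 13, $U'$ is closed and $\mathit{Sol}=\mathit{Sol}|_U\times\mathit{Sol}|_{U'}$. By (2), both factors are closed under multiplication by positive integers. Fix $y\in\mathit{Sol}|_{U'}$ and an integer $N>y(U')$. Again by (2),

$$|g_i(Nx,y)-N g_i(x,0)|<N\quad\text{for all }x\in\mathbb N^U,\ i\in U.\tag{6}$$

Let $x\in\mathit{Sol}(U)$. By (6), $(Nx,y)$ satisfies $U$, so it is a solution by Proposition 4 applied to $U'$. By the product form, $(Nx,Ny)$ is a solution, and therefore so is $(x,y)$.

Conversely, let $x\in\mathit{Sol}|_U$ be strictly positive, let $i\in U$, and put $x'=2x-e_i$. By (2), $(x',2y)$ is a solution, and hence so is $(Nx',y)$. Now (6) gives $g_i(x',0)\ge0$. Therefore $2g_i(x,0)=g_i(x',0)+1>0$. This shows $x\in\mathit{Sol}(U)$.

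The final claim follows from Theorem 13 and Corollary 14. ∎

**Example 6.** Positivity is needed. For $\{\delta_1:(a|\top),\ \delta_2:(b|\top),\ \delta_3:(a\vee b|\top)\}$, the solutions are given by $\eta_1,\eta_2>0$, with $\eta_3$ arbitrary. Both $\{\{\delta_1,\delta_3\},\{\delta_2\}\}$ and $\{\{\delta_1\},\{\delta_2,\delta_3\}\}$ are c-solution splittings. Their common refinement is not, because $\mathit{CSP}(\{\delta_3\})$ requires $\eta_3>0$.

## 7. Complexity of Splitting

The reduction $\psi^*$ is easy to apply once $\to$ is known. We now show that, unless P = NP, efficient rewriting rules cannot take its place.

Take indices $p_k,q_k,r_k$ for $1\le k\le h$, and one further index $t$. Let $R=\{r_1,\dots,r_h\}$. A *transversal* is a set consisting of exactly one of $p_k,q_k$ for each $k$. Let $\mathcal B$ be a nonempty family of subsets of transversals, and call it *exhaustive* if every transversal includes a member of $\mathcal B$. With $\beta(\eta)=\min_{X\in\mathcal B}\eta(X)$, consider the constraints

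$$\eta_{p_k}>0,\qquad\eta_{q_k}>0,\qquad\eta_{r_k}>\min\{\eta_{p_k},\eta_{q_k}\},\qquad\eta_t>\beta(\eta)-\min\{\beta(\eta),\eta(R)\}.\tag{7}$$

**Lemma 16.** Suppose that the functions $f_i$ of $\Delta$ are the right-hand sides in (7).

1. If $\mathcal B$ is exhaustive, the triples $\{p_k,q_k,r_k\}$ and the singleton $\{t\}$ form a c-solution splitting. So do $\Delta\setminus\{t\}$ and $\{t\}$.
2. Otherwise, $t\to r_k$, $r_k\to p_k$ and $r_k\to q_k$ for all $k$. Then no partition into two or more nonempty blocks is a c-solution splitting, or a constraint splitting with respect to any spcr.

*Proof.* (1) Let $\eta$ satisfy the constraints of the triples. Form a transversal by choosing from each pair $p_k,q_k$ an index of least impact. It includes a member of $\mathcal B$, so

$$\beta(\eta)\le\sum_k\min\{\eta_{p_k},\eta_{q_k}\}<\eta(R).$$

The last constraint in (7) thus amounts to $\eta_t>0$, which is $\mathit{CSP}(\{t\})$. The constraints of each triple mention only that triple, and the claim follows.

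(2) Let $Z$ be a transversal that includes no member of $\mathcal B$. Define $\zeta$ to be $1$ on $Z$, $2h+1$ on the other indices $p_k,q_k$, and $2$ on $R$. Then $\beta(\zeta)\ge2h+1$, and we put $\zeta_t=\beta(\zeta)-2h$. This vector violates $C_t$, whereas $\zeta+e_t$ and each $\zeta+e_{r_k}$ are solutions. So $t\to r_k$.

Next, give $(p_k,q_k,r_k)$ the impacts $(2,3,2)$, give all other triples $(1,1,2)$, and give $t$ the impact $3h+1$. This vector violates $C_{r_k}$. It becomes a solution if we add $e_{r_k}$ or subtract $e_{p_k}$. So $r_k\to p_k$, and symmetrically $r_k\to q_k$. The graph of $\to$ is therefore weakly connected. Lemma 12 and Theorem 13 give the last claim. ∎

**Theorem 17.** For consistent belief bases given by formulas, deciding whether a given partition is a c-solution splitting is $\Pi_2^p$-complete. The same holds for deciding whether a given cover is a safe conditional c-solution splitting. Deciding $i\to j$ is $\Sigma_2^p$-complete.

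If $\mathit{CSP}(\Delta)$ is given explicitly by its constraint-inducing sets, the first two problems are coNP-complete and the third is NP-complete.

*Proof. Membership.* We use a standard bound from threshold logic [13]. For every $\eta\in\mathbb N^n$ there is $\eta'\in\{0,\dots,n!\}^n$ such that $a\cdot\eta'$ and $a\cdot\eta$ have the same sign for all $a\in\{-1,0,1\}^n$.

To see this, consider the polyhedron defined by $a\cdot z\ge1$ whenever $a\cdot\eta>0$, and $a\cdot z=0$ whenever $a\cdot\eta=0$. It contains $\eta$ and lies in the nonnegative orthant, so it has a vertex. Multiply this vertex by the absolute determinant of a nonsingular subsystem defining it. Cramer's rule gives the bound.

Whether $\eta$ satisfies a constraint of $\Delta$ or of a subbase depends only on these signs. So if the equation in Definition 3 fails, it fails for a vector with entries at most $n!$.

Similarly, if $\zeta$ witnesses $i\to j$, then so does $2\zeta'$. Indeed, $2\zeta'$ violates $C_i$. Let $e$ be a signed unit vector with $\zeta+e\in\mathit{Sol}$. Then $2\zeta'+e$ is nonnegative. If $a\cdot(\zeta+e)>0$, then either $a\cdot\zeta>0$, or $a\cdot\zeta=0$ and $a\cdot e=1$. In both cases $a\cdot(2\zeta'+e)>0$. Thus all strict comparisons between worlds are preserved, and $2\zeta'+e\in\mathit{Sol}$.

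In each problem we can therefore guess a certificate of polynomial length. A constraint is evaluated in polynomial time if it is explicit. Otherwise, $v_i$ and $\ell_i$ are found by binary search with an NP oracle. This gives the upper bounds.

*Hardness for formulas.* Consider a sentence $\forall x_1\dots x_h\,\exists\vec y\ \chi(\vec x,\vec y)$. We may assume that $\chi$ is satisfiable, since we can replace it by $\chi\vee x$ for a new universal variable $x$. Use atoms $p_k,q_k,r_k,t,\vec y$, and let

$$G=\chi(\vec p,\vec y)\wedge\bigwedge_k(p_k\leftrightarrow\overline{q_k}).$$

The belief base consists of

$$(\overline{p_k}\,|\,\top),\qquad(\overline{q_k}\,|\,\top),\qquad(\overline{r_k}\,|\,p_k\vee q_k\vee r_k),\qquad(\overline t\,|\,G\vee t\,r_1\cdots r_h).$$

Each conditional of the first three kinds is falsified exactly when its own atom is true. The last one is verified by the models of $\overline tG$ and falsified by those of $t(G\vee r_1\cdots r_h)$.

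This gives (7), where $\mathcal B$ consists of the transversals whose truth assignment to $\vec x$ extends to a model of $\chi$. The belief base is consistent because (7) is solvable. The family $\mathcal B$ is exhaustive iff the sentence is true. By Lemmas 12 and 16, this holds iff $\{\Delta\setminus\{t\},\{t\}\}$ is a c-solution splitting, and also iff $t\not\to r_1$.

*Hardness for explicit constraints.* Consider a nonempty DNF over $x_1,\dots,x_h$ without contradictory terms. Read $x_k$ as $p_k$ and $\overline{x_k}$ as $q_k$. The terms then form a family $\mathcal B$, which is exhaustive iff the DNF is a tautology. Over logarithmically many atoms, reserve distinct worlds for the following roles:

| One world for each | Falsifies exactly | Verifies exactly |
|---|---|---|
| index $c\ne t$ | $\{c\}$ | nothing |
| $X\in\mathcal B\cup\{R\}$ | $X\cup\{t\}$ | nothing |
| $k\le h$ | nothing | $p_k,q_k$ |
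| $k\le h$ and $c\in\{p_k,q_k\}$ | $\{c\}$ | $r_k$ |
| $X\in\mathcal B$ | $X$ | $t$ |

Let $B_c$ be the disjunction of the worlds that are to verify $c$. Let $A_c$ be the disjunction of those that are to verify or falsify $c$. The conditionals $(B_c|A_c)$ again give (7). There are only polynomially many worlds, so $\mathit{CSP}(\Delta)$ can be written down in polynomial time. The lower bounds follow as before. ∎

**Corollary 18.** The reduction $\psi^*$ can be computed from $\mathit{CSP}(\Delta)$ in polynomial time with an NP oracle.

Unless P = NP, every spcr that runs in time polynomial in the size of $\mathit{CSP}(\Delta)$ yields only the trivial constraint splitting $\{\Delta\}$ for some belief base that has a nontrivial c-solution splitting into blocks of size at most three.

*Proof.* By Theorem 17, $n(n-1)$ oracle calls determine $\to$. A tolerance order is found greedily from the families $\mathcal V_i$, and Definition 5 can then be applied directly.

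Suppose that a polynomial-time spcr found a nontrivial splitting for every belief base of the stated kind. Apply it to the explicit instances in the proof of Theorem 17. By Lemma 16, the resulting dependency graph is disconnected iff the DNF is a tautology. Hence P = NP. ∎

## 8. Related Work

Constraint splittings and c-solution splittings were introduced by Beierle, Haldimann and Kern-Isberner [2], and general spcrs by Wilhelm et al. [20]. Safe covers, and their use for local computation and inference, are due to Wilhelm and Kern-Isberner [18].

The closest work is that of Spiegel et al. [16]. They introduce the conditional notions and prove that fully localized splittings with respect to the identity, or to R1 and R2, are safe conditional c-solution splittings. These papers start from a given reduction. To our knowledge, they contain neither an intrinsic dependence relation nor a result leading from solution splittings back to a single reduction. The c-LEG networks of [9] decompose a belief base along overlapping subsignatures, whereas essential dependence takes no account of signatures.

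Several of our tools have predecessors. The strong vectors in Theorem 2 ignore the second minimum of each constraint, which is the idea behind core c-representations [19]. The uniqueness argument for (4) is of the kind used in Knuth's generalization of Dijkstra's algorithm [10]. Exponentially growing impacts along a tolerance order are a standard way to construct c-representations. Proposition 4 resembles the splitting set theorem for logic programs [11], and the finest splitting in Theorem 13 is an analogue of Parikh's finest syntax splitting [14].

Representing a relation by a network of smaller constraints is a classical problem [12], and it is hard for general relations [5]. Our lower bounds concern the special constraint systems that arise from belief bases.

## 9. Conclusion and Future Work

Every consistent belief base has a dependence relation that is defined by its c-representations and their impact vectors, independently of any rewriting rules. The single reduction $\psi^*$ removes all dependences outside the transitive closure of this relation. It reveals every c-solution splitting, and every safe conditional one after the pivot has been closed. It is at least as good as every tight spcr and, on monotone belief bases, as every spcr. Examples 4–6 show why the side conditions in our results are needed. Unless P = NP, no extension of R1–R6 that runs in polynomial time can be complete.

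Two directions remain open. One is to find natural classes of belief bases on which essential dependence can be decided efficiently. The other is to extend the results to weakly consistent belief bases, where ranks may be infinite.

## References

[1] C. Beierle, C. Eichhorn, G. Kern-Isberner, S. Kutsch. Properties of skeptical c-inference for conditional knowledge bases and its realization as a constraint satisfaction problem. *Ann. Math. Artif. Intell.* 83, 2018.

[2] C. Beierle, J. Haldimann, G. Kern-Isberner. Semantic splitting of conditional belief bases. In *Logic, Computation and Rigorous Methods*, LNCS 12750, 2021.

[3] C. Beierle, S. Kutsch, K. Sauerwald. Compilation of static and evolving conditional knowledge bases for computing induced nonmonotonic inference relations. *Ann. Math. Artif. Intell.* 87, 2019.

[4] M. Goldszmidt, P. Morris, J. Pearl. A maximum entropy approach to nonmonotonic reasoning. *IEEE Trans. Pattern Anal. Mach. Intell.* 15, 1993.

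[5] G. Gottlob. On minimal constraint networks. *Artif. Intell.* 191–192, 2012.

[6] J. Heyninck, G. Kern-Isberner, T. Meyer, J. Haldimann, C. Beierle. Conditional syntax splitting for non-monotonic inference operators. *AAAI*, 2023.

[7] G. Kern-Isberner. *Conditionals in Nonmonotonic Reasoning and Belief Revision.* LNCS 2087, Springer, 2001.

[8] G. Kern-Isberner, C. Beierle, G. Brewka. Syntax splitting = relevance + independence: New postulates for nonmonotonic reasoning from conditional belief bases. *KR*, 2020.

[9] G. Kern-Isberner, A. Hahn, L.-P. Spiegel, M. Wilhelm, C. Beierle. Safely decomposing conditional belief bases into c-LEG networks. *KR*, 2026.

[10] D. E. Knuth. A generalization of Dijkstra's algorithm. *Inf. Process. Lett.* 6, 1977.

[11] V. Lifschitz, H. Turner. Splitting a logic program. *ICLP*, 1994.

[12] U. Montanari. Networks of constraints: Fundamental properties and applications to picture processing. *Inf. Sci.* 7, 1974.

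[13] S. Muroga. *Threshold Logic and Its Applications.* Wiley, 1971.

[14] R. Parikh. Beliefs, belief revision, and splitting languages. In *Logic, Language and Computation*, vol. 2, CSLI, 1999.

[15] J. Pearl. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. *TARK*, 1990.

[16] L.-P. Spiegel, C. Beierle, G. Kern-Isberner, A. Hahn. Splitting belief bases conditionally based on constraints for c-representations and their solutions. arXiv preprint, November 2026.

[17] W. Spohn. Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics II*, Kluwer, 1988.

[18] M. Wilhelm, G. Kern-Isberner. Decomposing constraint networks for calculating c-representations. *AAAI*, 2024.

[19] M. Wilhelm, G. Kern-Isberner, C. Beierle. Core c-representations and c-core closure for conditional belief bases. *FoIKS*, 2024.

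[20] M. Wilhelm, M. Sezgin, G. Kern-Isberner, J. Haldimann, C. Beierle, J. Heyninck. Splitting techniques for conditional belief bases in the context of c-representations. *JELIA*, 2023.
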